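# Low-weight Polynomial Threshold Functions for Sparse Boolean Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A degree-$d$ polynomial threshold function (PTF) over the Hamming ball $\{0,1\}^n_{\le k}$ is the sign of a real polynomial of degree at most $d$, evaluated on vectors with at most $k$ ones. Long and Servedio showed that for $d=1$ such a function can be $\varepsilon$-approximated using integer weights whose size does not depend on $n$. We prove that this holds in every degree, and we determine how the degree affects the precision required.

For all $1\le d\le k\le n$, every degree-$d$ PTF has an $\varepsilon$-approximator of degree at most $d$ whose integer coefficients have magnitude at most $2^B$, where $B=((6k)^{3d}/\varepsilon)^{2^{d+2}}$. This holds under the uniform distribution on the ball, under product distributions conditioned on the ball, and for $k$ independent categorical attributes. Conversely, suppose that $d\ge2$, $k\ge4d$, $\varepsilon$ is small in terms of $d$, and $n$ is large. We give an explicit degree-$d$ PTF whose degree-$d$ approximators under the uniform distribution need coefficients of at least $(1/\varepsilon)^{2^{d-4}}$ bits. So for fixed $d\ge 2$ and $k\ge4d$, the worst-case precision as $\varepsilon\to0$ is $(1/\varepsilon)^{\Theta(2^d)}$ bits.

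**Keywords.** Polynomial threshold functions, integer weights, Hamming balls, proof composition

## 1. INTRODUCTION AND MOTIVATION

A classifier for sparse data often needs to use combinations of features, such as pairs of words or a user together with a product. A standard way to do this is to give a weight to every set of at most $d$ features, and to add up the weights of the sets that are active in the example. The result is a polynomial threshold function. It is natural to ask how precisely these weights must be stored, or equivalently how small a margin must be tolerated, when the number of features is huge but each example has few of them.

We identify a vector in $\{0,1\}^n$ with the set $X\subseteq[n]$ of its active features, and write $\mathcal B=\{0,1\}^n_{\le k}$. A *degree-$d$ PTF over $\mathcal B$* is a function $f=\mathrm{sign}(p)$, where
$$p(X)=\sum_{S\subseteq X,\ |S|\le d}w_S .$$
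If the $w_S$ are integers, the *weight* of $p$ is $\max_S|w_S|$. A polynomial $q$ is an *$\varepsilon$-approximator* for $f$ under a distribution $\mu$ if $\Pr_{X\sim\mu}[\mathrm{sign}(q(X))\ne f(X)]\le\varepsilon$. The distribution is uniform on $\mathcal B$ unless we say otherwise.

We ask for low-weight approximators of the *same degree* as $f$. Some restriction on degree is needed, since every Boolean function on $\mathcal B$ is a degree-$k$ polynomial of weight at most $2^k$, with about $n^k$ coefficients.

### 1.1 Previous Work and Our Results

**Prior work over $\{0,1\}^n$.** Exact representation of halfspaces takes weight $n^{\Theta(n)}$ in the worst case [14, 12]. For fixed degree $d$ it takes weight $n^{\Theta(n^d)}$ [15]. Low-weight approximators for halfspaces were constructed by Servedio [16] and improved in [7].

For $d\ge2$, the low-weight approximators of [9] have degree $(d/\varepsilon)^{O(d)}$. Diakonikolas and Kane [8] obtained approximators of degree $d$. Their sum of squared coefficients is $O(n^d)$ times an Ackermann-type function of $d$ and $1/\varepsilon$. All of these bounds grow with $n$.

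**Prior work over $\{0,1\}^n_{\le k}$.** Long and Servedio [13] proved that when $k^2/n=O(\varepsilon)$, with a small enough constant, every halfspace over $\mathcal B$ has an $\varepsilon$-approximator of weight $k^{O(k/\varepsilon)}$. For fixed $k\ge3$ they gave a lower bound exponential in $\varepsilon^{-1/(k-1)}$.

Their upper bound sorts the features by weight and merges them into $O(k/\varepsilon)$ classes. This cannot be done in higher degree. Already for $d=k=2$ every graph is a PTF, and the vertices of a random graph cannot be merged into a few classes. We know of no earlier bound independent of $n$ for any $2\le d<k$.

There is related work on regularity lemmas for hypergraphs that are semi-algebraic [10], have bounded higher-arity VC dimension [4], or are distal in a higher-arity sense [5, 17]. These lemmas give partitions into nearly homogeneous cells. They do not give threshold representations of a prescribed degree.

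**Our results.** Our positive result (Theorem 3) is that every degree-$d$ PTF over $\mathcal B$ has a degree-$d$ $\varepsilon$-approximator of weight $W$, where
$$\log_2W\le\big((6k)^{3d}/\varepsilon\big)^{2^{d+2}}.$$
It holds for all $1\le d\le k\le n$ and $0<\varepsilon<1$. It covers the uniform distribution and two families of distributions with arbitrary feature frequencies, defined in Section 2.

Our negative result (Theorem 5) is that the exponent must grow like $2^d$. For $d\ge2$, $k\ge4d$, small $\varepsilon$ and large $n$, an explicit degree-$d$ PTF forces
$$\log_2W\ge(1/\varepsilon)^{2^{d-4}}.$$

**Discussion.** Let $B(k,d,\varepsilon)$ be the logarithm of the least weight that suffices for all degree-$d$ PTFs and all $n$, under the uniform distribution. For fixed $d\ge2$ and $k\ge4d$, the two theorems give
$$2^{d-4}\le\liminf_{\varepsilon\to0}\frac{\log B(k,d,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log B(k,d,\varepsilon)}{\log(1/\varepsilon)}\le2^{d+2}.$$

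The halfspace case suggests a different answer. There the problem behaves as if it had only $t=O(k/\varepsilon)$ variables. A degree-$d$ PTF on $t$ variables needs only about $t^d$ bits, so one might expect an exponent linear in $d$. In fact each additional unit of degree roughly *squares* the number of bits. The squaring appears in both proofs: as the cost of eliminating variables in the upper bound, and as the dimension of a tensor product in the lower bound.

**Sources of the techniques.** The upper bound uses Cramer's rule as in [14, 13]. It also uses the sampling lemma for low-dimensional optimization [6, 11]. The lower bound adapts proof composition [1], the row-and-column recursion of Ben-Sasson and Sudan [2], and self-correction of linear functions [3]. It uses the familiar device of multiplying by a parity to use up degree (compare [15]), and a doubling argument like the one for decision lists in [13]. We prove all the versions that we need.

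**Preliminaries.** We take $\mathrm{sign}(0)=1$, and "degree $d$" means degree at most $d$. We write
$$K=(2k+1)^d .$$
A set with at most $2k$ elements has at most $K$ subsets of size at most $d$. Möbius inversion gives $w_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(T)$, and hence
$$|w_S|\le2^d\max_{X\in\mathcal B}|p(X)|.\tag{1}$$

## 2. PRELIMINARIES ON DISTRIBUTIONS AND LINEAR PROGRAMS

We call a distribution $\mu$ on $\mathcal B$ *product-like* if it has one of the following forms.

(a) It is a product distribution on $\{0,1\}^n$, with arbitrary biases in $(0,1)$, conditioned on $\mathcal B$. The uniform distribution on $\mathcal B$ is an example.

(b) The features are divided into $k$ groups, and $X$ has one feature from each group. These features are drawn independently from arbitrary distributions.

We use only one property of such distributions: a single sample can complete every small set $S$ to a typical example containing $S$. The proof is in Appendix A.

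**OBSERVATION 1.** *If $\mu$ is product-like, there is a distribution $\nu$ on $\mathcal B$ with the following property. For every $S$ with $|S|\le d$ and $\Pr_\mu[X\supseteq S]>0$, and every $X_0\in\mathcal B$,*
$$\Pr_{X\sim\mu}[X=X_0\mid X\supseteq S]\le K^2\Pr_{Y\sim\nu}[S\cup Y=X_0].$$

The *shortest solution* of a feasible system of weak linear inequalities is its unique solution of least Euclidean norm.

**LEMMA 2.** *Consider a finite feasible system $a_l\cdot v\ge b_l$ in $\mathbb R^D$. Suppose the $a_l$ are integer vectors with entries of magnitude at most $H$, where $H\ge 1$. The $b_l$ are arbitrary reals.*

1. *The shortest solution equals $Eb/\Delta$, where $\Delta$ is a positive integer and $E$ is an integer matrix with at most $D$ nonzero columns. Both $\Delta$ and the entries of $E$ have magnitude at most $(DH)^{2D}$.*
2. *Draw $s+1$ of the inequalities independently from any distribution. The shortest solution of the first $s$ violates the last with probability at most $D/(s+1)$.*

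PROOF. A solution $v^*$ is shortest if and only if it is a nonnegative combination of those $a_l$ that are tight at $v^*$. By Carathéodory's theorem, a linearly independent set $\{a_l:l\in I\}$ suffices. Then $|I|\le D$, and $v^*$ is the shortest solution of every subsystem containing $I$.

If $I$ is empty, then $v^*=0$. Otherwise $v^*=A_I^{\mathsf T}(A_IA_I^{\mathsf T})^{-1}b_I$, where $A_I$ has rows $a_l$ for $l\in I$. Take $\Delta=\det(A_IA_I^{\mathsf T})$, and take $A_I^{\mathsf T}\mathrm{adj}(A_IA_I^{\mathsf T})$ for the columns of $E$ indexed by $I$. Hadamard's inequality gives $\Delta\le(DH^2)^D$. The adjugate is positive definite with diagonal entries at most $(DH^2)^{D-1}$, so all its entries obey that bound. This proves part 1.

For part 2, choose $I$ for the system of all $s+1$ inequalities. Deleting an inequality outside $I$ does not change the shortest solution. So at most $D$ of the inequalities are violated by the shortest solution of the others, and the claim follows by symmetry. □

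## 3. UPPER BOUND FOR APPROXIMATING POLYNOMIAL THRESHOLD FUNCTIONS

**THEOREM 3.** *Let $1\le d\le k\le n$ and $0<\varepsilon<1$, and let $\mu$ be product-like. Every degree-$d$ PTF $f$ over $\mathcal B$ has a degree-$d$ $\varepsilon$-approximator under $\mu$ of weight at most $2^B$, where $B=((6k)^{3d}/\varepsilon)^{2^{d+2}}$.*

The idea is to eliminate the real coefficients one level at a time. Suppose we freeze every coefficient except $w_S$, where $|S|=d$. Each example containing $S$ then gives an upper or a lower bound on $w_S$. We move $w_S$ to the shortest solution of a small sample of these bounds, which spoils few examples.

By Observation 1, the sampled examples can have the form $S\cup Y_1,\dots,S\cup Y_s$, with the same $Y_l$ serving many sets $S$. Every other coefficient that occurs in $S\cup Y_l$ involves only a *proper* subset of $S$. So the new $w_S$ is a simple combination of boundedly many reals attached to proper subsets of $S$. We treat these reals as new, independent variables and repeat. After $d$ levels only boundedly many reals remain in total, and Cramer's rule applies.

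**Presentations.** A *$(j,D,H)$-presentation* of $p:\mathcal B\to\mathbb R$ is an identity
$$p(X)=\sum_{|S|\le j}c_S(X)\cdot u_S$$
with vectors $u_S\in\mathbb R^D$ and functions $c_S:\mathcal B\to\mathbb Q^D$ such that:

(i) Each coordinate of $c_S$ is a degree-$d$ polynomial that vanishes unless $S\subseteq X$.

(ii) For each $X$ there is a positive integer $\mathrm{den}(X)\le H$ such that, for every $S$, the vector $\mathrm{den}(X)c_S(X)$ has integer entries of magnitude at most $H$.

There is no bound on the $u_S$. By (i), any choice of the $u_S$ gives a degree-$d$ polynomial. We say that $p$ *satisfies* $X$ if $f(X)p(X)\ge1$, and write $\mathrm{err}(p)$ for the $\mu$-probability that it does not.

**LEMMA 4.** *Let $1\le j\le d$, $0<\delta<1$ and $\Gamma=\lceil4K^6/\delta^2\rceil$. Suppose $p$ has a $(j,D,H)$-presentation. Then some $p'$ with $\mathrm{err}(p')\le\mathrm{err}(p)+2\delta$ has a $\big(j-1,\ \Gamma D^2,\ (2DH)^{4KD}\big)$-presentation.*

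PROOF. Let $R=\lceil K^2/\delta\rceil$ and $s=\lfloor K^3D/\delta\rfloor$.

*Coloring.* Color the $j$-subsets of $[n]$ independently and uniformly with $R$ colors. A given $X$ contains two $j$-sets of the same color with probability at most $K^2/R\le\delta$. Fix a coloring for which such $X$ have measure at most $\delta$. Let $\mathcal G_0$ consist of the other examples that $p$ satisfies.

*Updating one color at a time.* Put $u^0_S=u_S$. Round $t=1,\dots,R$ starts with vectors $u_S^{t-1}$ and a set $\mathcal G_{t-1}\subseteq\mathcal G_0$ of examples that they satisfy. The functions $c_S$ stay fixed throughout.

Let $S$ be a $j$-set of color $t$, and let $X\supseteq S$. If $X\in\mathcal G_{t-1}$, associate with $(S,X)$ the following inequality in $v\in\mathbb R^D$:
$$f(X)\,\mathrm{den}(X)\,c_S(X)\cdot v\ \ge\ \mathrm{den}(X)-\sum_{T\ne S}f(X)\,\mathrm{den}(X)\,c_T(X)\cdot u^{t-1}_T.\tag{2}$$
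For any other $X\supseteq S$, including those outside $\mathcal B$, use the inequality $0\ge0$. For fixed $S$ these inequalities have the common solution $u_S^{t-1}$.

Draw $Y_{t,1},\dots,Y_{t,s}$ independently from $\nu$. For each $j$-set $S$ of color $t$, let $u^t_S$ be the shortest solution of the inequalities for $(S,S\cup Y_{t,l})$, $l\in[s]$. Leave all other vectors unchanged. Let $\mathcal G_t$ consist of the members of $\mathcal G_{t-1}$ that are still satisfied.

An example $X\in\mathcal G_{t-1}$ contains at most one $j$-set $S$ of color $t$. It is lost only if there is such an $S$ and $u_S^t$ violates (2). By Observation 1 and part 2 of Lemma 2,
$$\mathbf E\,\mu(\mathcal G_{t-1}\setminus\mathcal G_t)\le\sum_{S\text{ of color }t}\Pr_\mu[X\supseteq S]\cdot\frac{K^2D}{s+1}.$$
Fix a sample for which the loss is at most this bound, and go on to the next round.

The total loss over all rounds is at most $K^3D/(s+1)\le\delta$. Therefore $p'=\sum_Sc_S\cdot u^R_S$ has $\mathrm{err}(p')\le\mathrm{err}(p)+2\delta$.

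*The new variables.* For $|U|\le j-1$, let $u'_U$ be the vector that lists:

- the number $1$;
- the entries of $u_U$;
- the entries of $u_T^{t-1}$, for every $t\in[R]$, $l\in[s]$ and $T\subseteq U\cup Y_{t,l}$ with $|T|\le j$.

There are at most $1+D+RsKD\le\Gamma D^2$ entries. We pad with zeros to this length.

Let $S$ be a $j$-set of color $t$, and consider (2) for $X=S\cup Y_{t,l}$. Any $T$ that contributes to the right side has $T\subseteq X$, $|T|\le j$ and $T\ne S$. So $U=T\cap S$ is a proper subset of $S$, and $T\subseteq U\cup Y_{t,l}$. The right side of (2) is therefore a combination of entries of the vectors $u'_U$ with $U\subsetneq S$. Its coefficients are integers of magnitude at most $H$. Part 1 of Lemma 2 now gives
$$u^R_S=\frac1{\Delta_S}\sum_{U\subsetneq S}E_{S,U}\,u'_U,$$
where the positive integer $\Delta_S$ and the entries of the integer matrices $E_{S,U}$ have magnitude at most $(DH)^{3D}$.

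*The new presentation.* Substituting, we get $p'=\sum_{|U|\le j-1}c'_U\cdot u'_U$ with
$$c'_U(X)=\tilde c_U(X)+\sum_{S\supsetneq U,\ |S|=j}\frac1{\Delta_S}E_{S,U}^{\mathsf T}\,c_S(X).$$
Here $\tilde c_U$ is $c_U$ placed in the positions that hold $u_U$.

Each coordinate of $c'_U$ is a linear combination of degree-$d$ polynomials that vanish unless $U\subseteq X$. So (i) holds. For (ii), use the denominator $\mathrm{den}(X)\prod_{S\subseteq X,|S|=j}\Delta_S$. At most $K$ sets $S$ contribute at $X$, so this denominator and all the resulting numerators have magnitude at most
$$2KDH\,(DH)^{3KD}\le(2DH)^{4KD}.\qquad\square$$

**Proof of Theorem 3.** Write $f=\mathrm{sign}(p)$. After adding a small positive constant to $p$ and rescaling, we have $\mathrm{err}(p)=0$. Taking $c_S(X)=\mathbf 1[S\subseteq X]$ and $u_S=w_S$ gives a $(d,1,1)$-presentation.

Apply Lemma 4 $d$ times with $\delta=\varepsilon/(2d)$. Let $D_i,H_i$ be the parameters after $i$ applications, and let $\beta_i=\log_2(2D_iH_i)$. Then $D_i=\Gamma^{2^i-1}$ and $\beta_0=1$. Also
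$$\beta_{i+1}\le\log_2\Gamma+2\beta_i+4KD_i\beta_i\le\Gamma D_i\beta_i .$$
By induction, $\beta_i\le D_i$.

Write $D=D_d$ and $H=H_d$. The final polynomial has the form $c(X)\cdot u$ for a single vector $u\in\mathbb R^D$. It satisfies a set $\mathcal G$ of measure at least $1-\varepsilon$. Let $v$ be the shortest solution of
$$f(X)\,\mathrm{den}(X)\,c(X)\cdot v\ge\mathrm{den}(X)\qquad(X\in\mathcal G).$$
By Lemma 2, its entries have magnitude at most $(DH)^{3D}$. So $\tilde p=c\cdot v$ has degree $d$, satisfies $\mathcal G$, and is bounded by $(DH)^{4D}$ on all of $\mathcal B$. By (1), its coefficients are bounded by $2^d(DH)^{4D}$.

Round each coefficient of $K\tilde p$ to the nearest integer. Every value changes by at most $K/2$, so the signs on $\mathcal G$ stay correct. The logarithm of the resulting weight is at most
$$4D\beta_d+d+1+\log_2K\le\Gamma D^2\le\Gamma^{2^{d+1}}.$$
Finally, $\Gamma\le17d^2(3k)^{6d}/\varepsilon^2\le\big((6k)^{3d}/\varepsilon\big)^2$. □

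## 4. LOWER BOUND FOR APPROXIMATING POLYNOMIAL THRESHOLD FUNCTIONS

**THEOREM 5.** *For every $d\ge2$ there is $\varepsilon_d>0$ such that the following holds. Let $0<\varepsilon<\varepsilon_d$ and $k\ge4d$, and let $n$ be large enough in terms of $d,k,\varepsilon$. There is a degree-$d$ PTF $F$ over $\mathcal B$, defined below, such that every degree-$d$ $\varepsilon$-approximator for $F$ under the uniform distribution has weight $W$ with*
$$\log_2W\ge(1/\varepsilon)^{2^{d-4}}.$$

The usual way to force large weights is a chain of quantities, each twice the previous one. If each link is checked by its own examples, an approximator can afford to break a chain with more than $1/\varepsilon$ links. We instead store the chain in the coefficients of a multilinear form. A single broken link then changes almost every value of a related form, and so it causes many errors.

The difficulty is to make the approximator evaluate such a form honestly. For a linear form with $r$ coefficients, we check each addition separately. For larger forms we use rows and columns: a table whose rows and columns are mostly honest is itself mostly honest. Naming a row or a column costs one unit of degree, and it squares the number of coefficients that we can handle.

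**Setup.** From now on, implied constants depend only on $d$. Put
$$h=d-2,\qquad m=2^h,\qquad r=\lceil\varepsilon^{-1/4}\rceil,\qquad N=r^4 .$$
We choose $\varepsilon_d$ so that $r$ is large. Let $G_j$ be the set of $2^j$-tuples of vectors in $\{0,\dots,N-1\}^r$. Thus $G_{j+1}=G_j\times G_j$.

There are $2h+1$ *data slots*. One is $z\in G_h$, of level $h$. For each $0\le j<h$ there are two more, $a_j,b_j\in G_j$, of level $j$. Let $\Omega$ be the set of assignments to the data slots, with the uniform distribution.

A *register* is a function $T:\Omega\to\mathbb Z$ together with a set of slots, called its *scope*, that determines its value. An *imitation* of a set $\mathcal R$ of registers assigns to each $T\in\mathcal R$ a function $T':\Omega\to\mathbb R$ that depends only on the scope of $T$. We require that, outside one set of $\omega\in\Omega$ of measure at most $r^{-1/2}$, all $T_1,T_2,T_3\in\mathcal R$ satisfy
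$$T_1(\omega)+T_2(\omega)=T_3(\omega)\ \Longrightarrow\ |T_1'(\omega)+T_2'(\omega)-T_3'(\omega)|\le1.\tag{3}$$

The following proposition is the main step. It says that about $r$ registers can enforce $r^m-1$ doublings. We prove it in Appendix B.

**PROPOSITION 6.** *There is an explicit set $\mathcal R$ of $O(r\log r)$ registers, each with scope of size at most $d-1$. It contains constant registers $0$, $T_{\min}=4^r$ and $T_{\max}$ with empty scope, and every imitation satisfies*
$$|T'_{\max}|\ge2^{r^m-1}\big(|T'_{\min}|-r^{O(1)}\big).$$

**The construction.** We first define a function on *words*, which place one symbol in each of the following $k_0=4d-1$ slots:

- the $2d-3$ data slots, each of which may now also hold a blank $\bot$;
- $d-1$ *pad slots*, holding $\sigma_i\in\{1,-1,\bot\}$;
- $d$ *mask slots*, holding $\rho_i\in\{1,-1\}$;
- three *tag slots*, holding members $T_1,T_2,T_3$ of a set $\mathcal R^+$.

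Write $\pi=\sigma_1\cdots\sigma_{d-1}$. The set $\mathcal R^+$ consists of $\mathcal R$ and the functions $\pm4^s\pi$ for $0\le s\le r$.

Give each $T\in\mathcal R^+$ a set $S(T)$ of *exactly* $d-1$ slots. For $T\in\mathcal R$, take its scope and add pad slots as needed. For $\pm4^s\pi$, take all the pad slots. For a word $y$, let $T(y)$ be the value of $T$ if no slot of $S(T)$ is blank, and $0$ otherwise. If $y$ has tags $T_1,T_2,T_3$, define
$$P(y)=T_1(y)+T_2(y)-T_3(y),\qquad p(y)=2P(y)+\rho_1\cdots\rho_d .$$
The function $p$ is a sum of functions that each depend on at most $d$ slots.

In a *random word* the slots are independent. A data slot is blank with probability $1/2$ and is otherwise uniform. Every other slot is uniform.

To pass to the Hamming ball, give each symbol of each slot its own $\lceil\theta n/(4k)\rceil$ features, where $\theta$ is the probability of the symbol. For large $n$, at least $(1-k_0/(2k))n$ features are left over. We call these *idle*. Write $p$ as a degree-$d$ polynomial in the indicators "slot $i$ holds symbol $\alpha$". Replace each indicator by the sum of the variables for the features of that symbol. The function $F$ is the sign of the resulting polynomial.

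**The analysis.** The masks force any approximator to be bounded by a single number $u$ on most words where $P=0$. This makes its top-degree coefficients, divided by a constant multiple of $u$, an imitation of $\mathcal R$. The tags $\pm4^s\pi$ force $|T'_{\min}|$ to be much larger than the error term in Proposition 6. Appendix C gives the details.

## 5. CONCLUSION

On sparse inputs, the precision needed to approximate a PTF without raising its degree does not depend on the number of features. For fixed $d\ge2$ and $k\ge4d$, it is $(1/\varepsilon)^{\Theta(2^d)}$ bits as $\varepsilon\to0$.

Several questions remain. Our two exponents differ by a factor of $64$, and for $d=1$ the upper bound of [13] is better than Theorem 3. The lower bound does not cover $d<k<4d$, and its construction takes $n$ exponential in a power of $1/\varepsilon$.

We have also not determined the dependence on $k$. For fixed $d$ and $\varepsilon$, it would be interesting to know whether the weight itself, and not only its logarithm, can be polynomial in $k$.

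## APPENDIX

## A. PROOF OF OBSERVATION 1

In case (b), obtain $Y$ by drawing from $\mu$ and then deleting the features of a uniformly random set of at most $d$ groups. With probability at least $1/K$, the deleted groups are exactly those that meet $S$. Given this event, $S\cup Y$ has the required conditional distribution.

In case (a), we have $\mu(X)\propto\lambda^X=\prod_{i\in X}\lambda_i$ for some $\lambda_i>0$. Let $\mu_t$ be the distribution proportional to $\lambda^X$ on sets of size at most $t$. Let $\nu$ be the average of $\mu_{k-d},\dots,\mu_k$.

Fix $S$, and put $s=k-|S|$ and
$$Z_t=\sum_{A\subseteq[n]\setminus S,\ |A|\le t}\lambda^A,\qquad e_i=\sum_{C\subseteq S,\ |C|=i}\lambda^C .$$
The $Z_t$ are partial sums of elementary symmetric polynomials in positive numbers. Those polynomials form a log-concave sequence by Newton's inequalities, and so their partial sums do too. Hence, with $\gamma=Z_{s+1}/Z_s$, we have $Z_{s+l}\le\gamma^lZ_s$ for every integer $l$.

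Choose $i^*\in\{0,\dots,|S|\}$ to maximize $e_i\gamma^{-i}$, and let $t=s+i^*\in[k-d,k]$. Then $e_iZ_{t-i}\le e_{i^*}Z_s$ for every $i$. For $A\subseteq[n]\setminus S$ with $|A|\le s$, it follows that
$$\Pr_{Y\sim\mu_t}[S\cup Y=S\cup A]\ge\frac{\lambda^Ae_{i^*}}{\sum_ie_iZ_{t-i}}\ge\frac1{d+1}\cdot\frac{\lambda^A}{Z_s}.$$
The last factor is the conditional probability of $S\cup A$ under $\mu$. Passing from $\mu_t$ to $\nu$ costs another factor $d+1$, and $(d+1)^2\le K^2$. □

## B. PROOF OF PROPOSITION 6

A *form* is a real function of several vectors in $\mathbb R^r$ that is linear in each of them. Its norm $\|g\|$ is the largest magnitude of a coefficient. Let $V_j$ be the space of forms in $2^j$ vectors. For $j\le h$, $g\in V_j$ and $a\in G_j$, we have $|g(a)|\le(rN)^m\|g\|$.

### B.1 Two facts about forms

**CLAIM 7.** *Let $g$ be a form in at most $m$ vectors. Suppose $|g|\le\Lambda$ on at least half of the tuples of vectors from $\{0,\dots,N-1\}^r$. Then $\|g\|\le2^m\Lambda$.*

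PROOF. Assume $g\neq0$, and substitute a random vector for one argument. Some coefficient of the resulting form is an affine function of one coordinate of that vector, with slope $\pm\|g\|$. Given the other coordinates, it has magnitude less than $\|g\|/2$ for at most one value of this coordinate. Repeating this for each argument gives $|g|\ge2^{-m}\|g\|$ with probability at least $1-m/N>1/2$. □

**LEMMA 8.** *Let $j<h$, and let $A_a,B_b\in V_j$ be given for all $a,b\in G_j$. Suppose $|A_a(b)-B_b(a)|\le\Lambda$ for all but a $\beta$ fraction of the pairs $(a,b)$. Then there is $g\in V_{j+1}$ such that*
$$\|B_b-g(\cdot,b)\|\le r^{O(1)}\Lambda$$
*for all but an $O(\beta+1/r)$ fraction of the $b$.*

PROOF. Let $\gamma=3^m(\beta+m/r)$. We may assume $\gamma\le1/6$, since otherwise the conclusion is vacuous.

*Correcting every row.* Let $M=r^2$. A vector $v\in\{0,\dots,N-1\}^r$ can be written as $Mv_1+v_0$, where $v_0$ and $v_1$ have entries in $\{0,\dots,M-1\}$. For any vector $w$,
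$$v=M(w+v_1)+(w+v_0)-(M+1)w .$$
Fix $a\in G_j$, and apply this identity in each argument. We get at most $3^m$ shifts $s_\tau$, with entries in $\{0,\dots,M-1\}$, and numbers $\lambda_\tau$ with $\sum_\tau|\lambda_\tau|\le(2M+2)^m$, such that
$$B_b(a)=\sum_\tau\lambda_\tau B_b(w+s_\tau)\qquad\text{for all }b,w\in G_j.$$

For uniform $w$, the point $w+s_\tau$ leaves $G_j$ with probability at most $mrM/N=m/r$. It takes each value in $G_j$ with probability at most $1/|G_j|$. Set $A_{a'}=0$ for $a'\notin G_j$. By a union bound and averaging, there is a choice of $w$ for which $\bar A_a=\sum_\tau\lambda_\tau A_{w+s_\tau}$ satisfies
$$\Pr_b\big[|\bar A_a(b)-B_b(a)|>\Lambda_1\big]\le\gamma,\qquad\text{where }\Lambda_1=(2M+2)^m\Lambda.\tag{4}$$
We thus have a form $\bar A_a$ satisfying (4) for *every* $a\in G_j$.

*The corrected rows are nearly additive.* Suppose $a,a',a''\in G_j$ agree outside one argument, and in that argument $a''$ is the sum of $a$ and $a'$. Then $B_b(a'')=B_b(a)+B_b(a')$ for all $b$. Since $3\gamma\le1/2$, (4) and Claim 7 give
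$$\|\bar A_{a''}-\bar A_a-\bar A_{a'}\|\le3\cdot2^m\Lambda_1.\tag{5}$$
If $a$ has a zero argument, taking $a=a'=a''$ bounds $\|\bar A_a\|$ by the same quantity.

Let $g\in V_{j+1}$ be the form with $g(a,\cdot)=\bar A_a$ whenever all arguments of $a$ are unit vectors. Each argument of a general $a\in G_j$ is a sum of fewer than $rN$ unit vectors. Expanding the arguments one at a time uses (5) at most $m(rN)^m$ times. Hence $\|\bar A_a-g(a,\cdot)\|\le r^{O(1)}\Lambda$ for every $a$.

*Returning to the columns.* By (4), we now have $|B_b(a)-g(a,b)|\le r^{O(1)}\Lambda$ for all but a $\gamma$ fraction of the pairs. So for all but a $2\gamma$ fraction of the $b$, this bound holds for at least half of the $a$. Claim 7 finishes the proof. □

### B.2 Registers that enforce honest evaluation

A *level-$j$ form* is a map $c:\Omega\to V_j$ whose values have integer coefficients. A *level-$j$ point* is a map $e:\Omega\to G_j$. Each comes with a scope that determines it and contains only slots of level at least $j$. Unless stated otherwise, an object built from others has the union of their scopes. We write $[c,e]$ for the register whose value is $c$ evaluated at $e$.

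We define two sets of registers by recursion. The set $\mathrm{Enc}_j(c)$ encodes $c$, and the set $\mathrm{Ev}_j(c,e)$ evaluates it at $e$.

At level $0$, the form $c$ has $r$ coefficients $c_i$. Let $\mathrm{Enc}_0(c)$ consist of the registers $2^sc_i$ for $0\le s<\lceil\log_2N\rceil$. Let $e_{i,s}$ be the $s$-th binary digit of the $i$-th coordinate of $e$. Let $\mathrm{Ev}_0(c,e)$ consist of the partial sums, in a fixed order, of
$$[c,e]=\sum_{i,s}e_{i,s}\,2^sc_i .$$

At level $j+1$, write $a=a_j$, $b=b_j$ and $e=(e_1,e_2)$. Define
$$\begin{aligned}
\mathrm{Enc}_{j+1}(c)={}&\mathrm{Enc}_j(c(a,\cdot))\ \cup\ \mathrm{Enc}_j(c(\cdot,b))\\
&\cup\ \mathrm{Ev}_j(c(a,\cdot),b)\ \cup\ \mathrm{Ev}_j(c(\cdot,b),a),\\[4pt]
\mathrm{Ev}_{j+1}(c,e)={}&\mathrm{Enc}_j(c(e_1,\cdot))\ \cup\ \mathrm{Ev}_j(c(e_1,\cdot),b)\\
&\cup\ \mathrm{Ev}_j(c(\cdot,b),e_1)\ \cup\ \mathrm{Ev}_j(c(e_1,\cdot),e_2).
\end{aligned}$$
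The last of these sets contains $[c(e_1,\cdot),e_2]=[c,e]$.

For $j\le h$, both sets have $O(r\log r)$ members. A simultaneous induction bounds their scopes:

- A register in $\mathrm{Enc}_j(c)$ uses at most $j+1$ slots beyond the scope of $c$.
- A register in $\mathrm{Ev}_j(c,e)$ uses at most $j$ slots beyond the scopes of $c$ and $e$.

Indeed, the first count at level $j+1$ is at most $\max\{1+(j+1),\,2+j\}=j+2$. The second is at most $\max\{j+1,\,1+j,\,j\}=j+1$.

Below, $\alpha\approx\alpha'$ means that the difference has magnitude or norm at most $r^{O(1)}$. "With high probability" (w.h.p.) means with probability $1-O(r^{-1/2})$ over $\omega\in\Omega$. We combine only $O(1)$ such statements at a time.

**LEMMA 9.** *Fix an imitation of a set $\mathcal R$ that contains $0$ and $\mathrm{Enc}_j(c)$. There is a map $\hat c:\Omega\to V_j$, depending only on the scope of $c$, with the following property. For each level-$j$ point $e$ with $\mathrm{Ev}_j(c,e)\subseteq\mathcal R$, we have $[c,e]'\approx\hat c(e)$ w.h.p.*

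PROOF. At any $\omega$ where (3) holds, the relation $0+0=0$ gives $|0'|\le1$. It follows that two registers with equal values at $\omega$ have imitations that differ there by at most $2$.

For $j=0$, let $\hat c$ have coefficients $c_i'$. Wherever (3) holds, repeated doubling gives $|(2^sc_i)'-2^sc_i'|\le2^s$. Each partial sum is the previous one plus either $0$ or $2^sc_i$. Adding up the errors gives $|[c,e]'-\hat c(e)|=O(rN)$.

Now let $c$ have level $j+1$. By induction we have maps $A$ for $c(a,\cdot)$ and $B$ for $c(\cdot,b)$. The registers $[c(a,\cdot),b]$ and $[c(\cdot,b),a]$ are equal, so w.h.p.
$$A(b)\approx B(a).$$

Fix an assignment $\xi$ to the scope of $c$. This scope contains neither $a$ nor $b$. Given $\xi$, the form $A$ depends only on $a$, and the form $B$ depends only on $b$. Let $\beta(\xi)$ be the conditional probability that the last display fails. Apply Lemma 8 with $\beta=\beta(\xi)$, and call the resulting form $\hat c(\xi)$. The failure probability in that lemma is linear in $\beta(\xi)$, so averaging over $\xi$ gives
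$$B\approx\hat c(\cdot,b)\quad\text{w.h.p.}\tag{6}$$

Suppose now that $\mathrm{Ev}_{j+1}(c,e)\subseteq\mathcal R$. Let $C$ be the map given by induction for $c(e_1,\cdot)$. By induction and (6), w.h.p.
$$C(b)\approx[c(e_1,\cdot),b]'\approx[c(\cdot,b),e_1]'\approx B(e_1)\approx\hat c(e_1,b).$$
The form $C-\hat c(e_1,\cdot)$ depends only on slots of level greater than $j$, so it is independent of $b$. By Markov's inequality, w.h.p. it is bounded by $r^{O(1)}$ on at least half of $G_j$. Claim 7 then gives $C\approx\hat c(e_1,\cdot)$ w.h.p. Therefore, w.h.p.,
$$[c,e]'=[c(e_1,\cdot),e_2]'\approx C(e_2)\approx\hat c(e_1,e_2).\qquad\square$$

### B.3 The doubling chain

Index the coordinates of $\mathbb R^r$ by $0,\dots,r-1$, with unit vectors $\mathbf u_0,\dots,\mathbf u_{r-1}$. For $g\in V_h$, write
$$g_\iota=g(\mathbf u_{\iota_1},\dots,\mathbf u_{\iota_m}),\qquad\text{where }\iota=\sum_{i=1}^m\iota_ir^{i-1}.$$
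Let $c$ be the level-$h$ form with empty scope and coefficients $c_\iota=4^r2^\iota$, for $0\le\iota<r^m$.

Write the top slot as $z=(z^1,\dots,z^m)$. For $i\in[m]$, define two points with scope $\{z\}$, each beginning with $i-1$ unit vectors:
$$\begin{aligned}
e_i^-&=\big(\mathbf u_{r-1},\dots,\mathbf u_{r-1},\ (z^i_0,\dots,z^i_{r-2},0),\ z^{i+1},\dots,z^m\big),\\
e_i^+&=\big(\mathbf u_0,\dots,\mathbf u_0,\ (0,z^i_0,\dots,z^i_{r-2}),\ z^{i+1},\dots,z^m\big).
\end{aligned}$$
For any $g\in V_h$, the expression $g(e_i^+)-2g(e_i^-)$ is a form in $z^i,\dots,z^m$. Apart from zeros, its coefficients are the numbers $g_{\iota+1}-2g_\iota$ with $\iota_1=\dots=\iota_{i-1}=r-1$ and $\iota_i<r-1$. As $i$ varies, these cover every $\iota<r^m-1$. In particular,
$$[c,e_i^-]+[c,e_i^-]=[c,e_i^+].\tag{7}$$

Let $e_{\min}=(\mathbf u_0,\dots,\mathbf u_0)$ and $e_{\max}=(\mathbf u_{r-1},\dots,\mathbf u_{r-1})$, both with empty scope. Put $T_{\min}=[c,e_{\min}]$ and $T_{\max}=[c,e_{\max}]$. Let $\mathcal R$ consist of $0$, the set $\mathrm{Enc}_h(c)$, and the sets $\mathrm{Ev}_h(c,e)$ for the $2m+2$ points just defined. It has $O(r\log r)$ members, with scopes of size at most $h+1=d-1$.

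Given an imitation, Lemma 9 provides one fixed form $\hat c$, because $c$ has empty scope. By (3) and (7), $\hat c(e_i^+)\approx2\hat c(e_i^-)$ w.h.p. Claim 7 turns this into a bound on every coefficient. Lemma 9 also applies to $e_{\min}$ and $e_{\max}$, where both sides are constants. So there is $\Lambda=r^{O(1)}$ such that
$$|\hat c_{\iota+1}-2\hat c_\iota|\le\Lambda\ \text{ for all }\iota<r^m-1,\qquad|T'_{\min}-\hat c_0|\le\Lambda,\qquad|T'_{\max}-\hat c_{r^m-1}|\le\Lambda .$$
The first inequality gives $|\hat c_{\iota+1}|-\Lambda\ge2(|\hat c_\iota|-\Lambda)$. Iterating it yields $|T'_{\max}|\ge2^{r^m-1}(|T'_{\min}|-2\Lambda)$. □

## C. PROOF OF THEOREM 5

Let $Q$ be an integer polynomial of degree $d$ and weight $W$ that $\varepsilon$-approximates $F$.

**From the ball to words.** For each symbol of each slot, choose one of its features uniformly at random. Also choose a uniformly random set of $k-k_0$ idle features. A word $y$ then gives a point $X(y)\in\mathcal B$, made up of the chosen features for its symbols and the chosen idle features. We have $F(X(y))=\mathrm{sign}(p(y))$.

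Let $n'$ be the number of idle features. If $y$ is also random, any given point of $\mathcal B$ arises with probability at most
$$\Big(\frac{4k}n\Big)^{k_0}\binom{n'}{k-k_0}^{-1}\le\frac{2(4e^2)^{k_0}}{|\mathcal B|}.$$
This inequality holds for large $n$ because $|\mathcal B|\sim n^k/k!$, $(n'/n)^k\ge e^{-k_0}$ and $k!/(k-k_0)!\ge(k/e)^{k_0}$.

We can therefore fix the choices so that $q(y)=Q(X(y))$ has the wrong sign on a random word with probability $O(\varepsilon)$. The function $q$ is integer-valued, and it is a sum of functions that each depend on at most $d$ slots.

A word is *based on* $\omega\in\Omega$ if each of its data slots is blank or agrees with $\omega$. Call $\omega$ *good* if $q$ has the right sign on all words based on it. A random word can be drawn by first drawing $\omega$ and then picking uniformly among the $O(|\mathcal R^+|^3)$ words based on it. So the fraction of $\omega$ that are not good is
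$$O(\varepsilon r^3\log^3r)\le r^{-1/2}.$$

**The masks give a common bound.** Fix all slots except the masks, and consider
$$u=\sum_{\rho\in\{1,-1\}^d}\rho_1\cdots\rho_d\,q(\cdot,\rho).$$
Only terms of $q$ that involve all $d$ masks survive this sum, and those terms involve no other slot. Thus $u$ does not depend on what we fixed.

If $P=0$ and the word is based on a good $\omega$, every summand equals $|q|$. Half of these values of $q$ are negative integers, so $u\ge1$. We obtain
$$|q(y)|\le u\quad\text{if $P(y)=0$ and $y$ is based on a good }\omega,\tag{8}$$
$$\sum_\rho|q(\cdot,\rho)|\ge u\quad\text{for every setting of the other slots}.\tag{9}$$

**One value is much larger than $u$.** Fix a good $\omega_0$ in the data slots. For $t_1,t_2,t_3\in\{0,\pm1,\pm4,\dots,\pm4^r\}$, put
$$\ell(t_1,t_2,t_3,\rho)=\sum_{\sigma\in\{1,-1\}^{d-1}}\pi(\sigma)\,q(t_1\pi,\ t_2\pi,\ -t_3\pi;\ \omega_0,\sigma,\rho),$$
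where the tag $0\pi$ is the register $0$. A term of $q$ that survives this sum involves all $d-1$ pads, and so at most one other slot. Hence
$$\ell=\ell_1(t_1)+\ell_2(t_2)+\ell_3(t_3)+\ell_0(\rho)$$
for some functions $\ell_i$. Let $g_i(t)=\ell_i(t)-\ell_i(-t)$.

Suppose $t_1+t_2+t_3>0$. The words in the sum have $P=(t_1+t_2+t_3)\pi$, and $q$ has the right sign on them. The same is true with each $t_i$ negated. Therefore, for every $\rho$,
$$g_1(t_1)+g_2(t_2)+g_3(t_3)=\ell(t_1,t_2,t_3,\rho)-\ell(-t_1,-t_2,-t_3,\rho)\tag{10}$$
is a sum of $2^d$ values of $|q|$. Averaging over $\rho$ and using (9) shows that it is at least $u$.

Apply this to the permutations of $(1,0,0)$ and $(4t,-t,-t)$. We get $g_i(1)\ge u$ for each $i$, and $\min_ig_i(4t)\ge2\min_ig_i(t)$ for $t=1,4,\dots,4^{r-1}$. Hence $g_1(4^r)\ge2^ru$.

Now use (10) with $(t_1,t_2,t_3)=(4^r,0,0)$ and $\rho=\mathbf 1$. There are a tag $T^\circ\in\{\pm4^r\pi\}$ and a setting $\sigma^*\in\{1,-1\}^{d-1}$ such that
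$$|q(T^\circ,0,0;\ \omega_0,\sigma^*,\mathbf 1)|\ge2^{r-d}u.\tag{11}$$

**Extracting an imitation.** From now on the masks are fixed to $\mathbf 1$. Consider a word $y=(T_1,T_2,T_3;\omega,\sigma^*,\mathbf 1)$. For a set $C$ of non-mask slots, let $y_C$ be the word that agrees with $y$ on $C$, has the register $0$ in the other tag slots, and is blank in the other data and pad slots. For a set $A$ of non-mask slots, define
$$q_A(y)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}q(y_C).$$
Then $q_A$ depends only on the slots in $A$, and $q(y)=\sum_{|A|\le d}q_A(y)$. When $|A|=d$, only monomials of $Q$ with one feature from each slot of $A$ contribute to $q_A$. In that case $|q_A|\le2^dW$.

Let $A_i$ consist of the $i$-th tag slot together with $S(T_i)$. These are three distinct sets of size $d$. If $|C|\le d$, then $P(y_C)=0$ unless $C$ is one of the $A_i$. So for good $\omega$, (8) gives $|q_A(y)|\le2^du$ for every other set $A$ of size at most $d$.

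Write $T_i^{(i)}(\omega)=q_{A_i}(y)/u$. For each tag $T$ and position $i$, this defines a function $T^{(i)}$ of $\omega$ that depends only on the data slots in $S(T)$. Note that $0^{(i)}=0$. For good $\omega$ we have shown that
$$q(y)/u=T_1^{(1)}(\omega)+T_2^{(2)}(\omega)+T_3^{(3)}(\omega)+O(1).\tag{12}$$

By (8), the left side of (12) is $O(1)$ whenever $P(y)=0$. Using the tags $(T,0,T)$ and $(0,T,T)$, we find that $T^{(1)}$, $T^{(2)}$ and $-T^{(3)}$ agree up to $O(1)$ at good $\omega$. So at every good $\omega$, for all tags,
$$T_1(y)+T_2(y)=T_3(y)\ \Longrightarrow\ \big|T_1^{(1)}+T_2^{(1)}-T_3^{(1)}\big|\le C_d,\tag{13}$$
where $C_d\ge1$ depends only on $d$. Thus $T'=T^{(1)}/C_d$ is an imitation of $\mathcal R$. Since $u\ge1$, all its values have magnitude at most $2^dW$.

By (11) and (12), $|(T^\circ)^{(1)}|=\Omega(2^r)$. At $\sigma^*$ the value of $T^\circ$ is $\pm4^r$. So one of the relations $T^\circ+0=T_{\min}$ and $T^\circ+T_{\min}=0$ holds, and (13) gives $|T'_{\min}|=\Omega(2^r)$. Proposition 6 now yields
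$$2^dW\ge|T'_{\max}|\ge2^{r^m-1}\big(\Omega(2^r)-r^{O(1)}\big).$$
For large $r$, this implies $\log_2W\ge r^m\ge(1/\varepsilon)^{2^{d-4}}$. □

## D. REFERENCES

[1] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[2] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

[3] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.

[4] A. Chernikov and H. Towsner. Hypergraph regularity and higher arity VC-dimension. arXiv:2010.00726, 2020.

[5] A. Chernikov and F. Westhead. On $n$-distality, $n$-triviality and hypergraph regularity in NIP theories. arXiv:2605.04714, 2026.

[6] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

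[7] A. De, I. Diakonikolas, V. Feldman, and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2), 2014.

[8] I. Diakonikolas and D. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *STOC*, 2019.

[9] I. Diakonikolas, R. Servedio, L.-Y. Tan, and A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. arXiv:0909.4727, 2009.

[10] J. Fox, J. Pach, and A. Suk. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. *SIAM Journal on Computing*, 45(6), 2016.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[12] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

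[13] P. Long and R. Servedio. Low-weight halfspaces for sparse Boolean vectors. *ITCS*, pages 21–36, 2013. Journal version: On the weight of halfspaces over Hamming balls. *SIAM Journal on Discrete Mathematics*, 28(3):1035–1061, 2014.

[14] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

[15] V. Podolskii. Perceptrons of large weight. *Problems of Information Transmission*, 45(1):46–53, 2009.

[16] R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16(2):180–209, 2007.

[17] M. Tong. Homogeneous hypergraph regularity lemmas via $k$-strong honest definitions. arXiv:2607.19202, 2026.
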